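# The Exponential Constant in Orthogonal Statistical Learning with Self-Concordant Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excess risk bounds for orthogonal statistical learning with a pseudo self-concordant loss carry a factor that is exponential in $\tau=2+Rr$, where $R$ is the self-concordance parameter and $r$ is the diameter of the parameter set. We ask how much of this factor is present at a given sample size. For empirical risk minimization solved to statistical accuracy, the worst-case factor is
$$\tau\exp\big(\tau e^{-n/(Kd)}\big),$$
up to absolute constants at each of the three levels. Here $d$ is the dimension and $K$ is a moment constant of the Hessian. The factor decays doubly exponentially in $n$ and reaches its minimax value $\tau$ at $n\asymp Kd\log\tau$. A ridge penalty reaches that value with a sample size logarithmic in $d$. The proofs avoid the usual Hessian comparison inequality, which we show does not follow from pseudo self-concordance.

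## 1 Introduction

Many estimators in causal inference and machine learning are built in two stages: a nuisance function is learned first, and a risk that depends on it is minimized afterwards. Double machine learning (Chernozhukov et al., 2018) and orthogonal statistical learning (OSL; Foster and Syrgkanis, 2023) describe how the first error affects the second. Liu, Cinelli and Harchaoui (2022) analyzed the second stage under pseudo self-concordance in place of strong convexity.

Consider a binary outcome whose log-odds is $\theta^\top X+g(W)$, with $\|X\|\le R$ and $\theta$ in a set of diameter $r$. Over this set the curvature of the loss can change by a factor $e^{Rr}$. The bound of Liu et al. accordingly contains $e^{3Rr}$, and it also requires a sample size of order $d^2\log^2(Rr)$. These two costs look unrelated. We show that they are two ends of a single trade-off.

Formally, let $Z_1,\dots,Z_{2n}$ be i.i.d., and let $\Theta\subset\mathbb R^d$ be compact and convex with diameter at most $r$. A loss $\ell(\theta,g;z)$ has risk $L(\theta,g)=\mathbb E\,\ell(\theta,g;Z)$, and $g_0$ is the true nuisance. We assume that $L(\cdot,g_0)$ is minimized at an interior point $\theta_\star$ of $\Theta$ with invertible Hessian. The excess risk is
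$$\mathcal E(\theta):=L(\theta,g_0)-L(\theta_\star,g_0).$$

> **OSL Meta-Algorithm**
> - *Nuisance parameter.* Compute $\hat g$ from $Z_{n+1},\dots,Z_{2n}$.
> - *Target parameter.* Minimize $L_n(\theta,\hat g):=\frac1n\sum_{i=1}^n\ell(\theta,\hat g;Z_i)$ over $\Theta$.

We call $\theta\in\Theta$ an *$\varepsilon$-minimizer* if $L_n(\theta,\hat g)\le\min_\Theta L_n(\cdot,\hat g)+\varepsilon$.

Our main contribution is the worst-case size of the constant in the excess risk of this algorithm, as a function of $n$ (Theorems 2 and 3). The lower bound persists, up to a polynomial factor, when the empirical risk has a unique minimizer and it is computed exactly. The exponential is a defect of the algorithm: the minimax factor is linear in $Rr$, and a ridge penalty attains it (Theorems 4 and 5). No result assumes that $\hat\theta$ lies in a Dikin ellipsoid, and none involves the smallest eigenvalue of the Hessian.

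Section 2 states the results, Section 3 relates them to earlier work, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Main Results

### 2.1 Preliminaries

**Notation.** Let $S(\theta,g;z)$ and $H(\theta,g;z)$ be the gradient and Hessian of the loss in $\theta$. Omitting $z$ denotes the expectation, and we assume that derivatives commute with expectations. Let $G(\theta,g)$ be the covariance of $S(\theta,g;Z)$, and let $H_\star:=H(\theta_\star,g_0)$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_J^2=u^\top Ju$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Effective dimension.** Fix a ball $\mathcal G_0$ around $g_0$ in a normed space of nuisances. The profile effective dimension of Liu et al. (2022) is
$$\bar d_\star:=\sup_{g\in\mathcal G_0}\operatorname{Tr}\big(H_\star^{-1}G(\theta_\star,g)\big).$$

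**Self-concordance.** Following Bach (2010) and Liu et al. (2022), a convex $C^3$ function $f$ is *pseudo self-concordant* with parameter $R$ if
$$|\mathrm D^3f(x)[u,u,u]|\le R\|u\|\,\mathrm D^2f(x)[u,u]\quad\text{for all }x,u.\tag{1}$$
Other authors (Sun and Tran-Dinh, 2019; Carmon et al., 2020) use the *mixed condition*
$$|\mathrm D^3f(x)[u,u,v]|\le R\|v\|\,\mathrm D^2f(x)[u,u]\quad\text{for all }x,u,v.\tag{2}$$
Condition (2) gives the Hessian comparison
$$\nabla^2f(y)\preceq e^{R\|x-y\|}\nabla^2f(x).$$
Proposition 1 of Bach (2010) asserts this comparison under (1), and the covering argument of Liu et al. relies on it. Under (1) it can fail by an arbitrary factor. What survives is a comparison on sublevel sets, with a polynomial constant.

**Proposition 1.**

*(a) The function $f(x)=\log\cosh\|x\|$ on $\mathbb R^2$ satisfies (1) with $R=2$. There is no finite $C'$ such that $\nabla^2f(y)\preceq C'\nabla^2f(x)$ whenever $\|x-y\|\le1$.*

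*(b) If $f\ge0$ satisfies (1) on $\mathbb R^d$ and $f(x),f(y)\le b$, then*
$$\nabla^2f(y)\preceq C\,(2+R\|x-y\|)^2\big(\nabla^2f(x)+R^2b\,I\big).$$

Part (a) does not affect Bach's results on the logistic loss, which satisfies (2). The risk bounds of Liu et al. also remain true, since they can be obtained from one-dimensional inequalities along $[\theta_\star,\hat\theta]$. Our upper bounds assume only (1), while the losses in our lower bounds satisfy (2).

### 2.2 Assumptions

All statements are conditional on $\hat g$, which is assumed to lie in $\mathcal G_0$. The following conditions hold for every $g\in\mathcal G_0$.

**Assumption 1 (Score).** For all $u$,
$$\big\|u^\top[S(\theta_\star,g;Z)-S(\theta_\star,g)]\big\|_{\psi_2}\le K_1\|u\|_{G(\theta_\star,g)}.$$

**Assumption 2 (Nuisance bias).** For some $\beta\ge0$ and $p\in\{1,2\}$, we have $\|S(\theta_\star,g)\|_{H_\star^{-1}}\le\beta\|g-g_0\|^p$.

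By Taylor's theorem, Assumption 3a of Liu et al. gives $p=1$. Their Assumption 3b, which includes Neyman orthogonality, gives $p=2$.

**Assumption 3 (Self-concordance).** For every $z$, the function $\ell(\cdot,g;z)$ satisfies (1) on the open ball of radius $2r$ around $\theta_\star$.

**Assumption 4 (Hessian).** There are $K\ge1$ and $\kappa\in(0,1]$ such that, for all $\theta\in\Theta$:

- $H(\theta,g)$ is invertible and $H(\theta,g)\succeq\kappa H(\theta,g_0)$;
- the matrix $Q:=H(\theta,g)^{-1/2}H(\theta,g;Z)H(\theta,g)^{-1/2}$ satisfies $\mathbb EQ^2\preceq KI$, and $Q-I$ satisfies the Bernstein condition with parameter $K$ (Appendix C).

The second item is the moment assumption of Liu et al., with $K=\max\{K_2,1+\sigma_H^2\}$ in their notation.

They require the first item only at $\theta_\star$. That weaker form leaves an exponential factor even without sampling noise. Take $\Theta=[-r/2,r/2]$ and $\ell=\psi_g(\theta)-(g-1)^2\theta/R$, where $\psi_g''(\theta)=e^{Rg\theta}$ and $\psi_g(0)=\psi_g'(0)=0$. With $g_0=1$ and $\hat g=-1$, the algorithm returns $r/2$. Its excess risk is of order $e^{Rr/2}/R^2$ for large $Rr$, whereas $\beta^2|\hat g-g_0|^4=16/R^2$.

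### 2.3 Main Results

Fix $\delta\in(0,1/4]$ and set
$$\tau:=2+Rr,\qquad\varepsilon_n:=\frac{K_1^2\bar d_\star\log(1/\delta)}n+\beta^2\|\hat g-g_0\|^{2p}.$$
The bound of Liu et al. is $Ce^{3Rr}\varepsilon_n/\kappa^2$. We replace its leading factor by
$$\Lambda(a,a'):=\tau\exp\big(a\,\tau\,e^{-a'n/(Kd)}\big).$$

**Theorem 2 (Upper bound).** *Suppose Assumptions 1–4 hold, $n\ge CK\log(d/\delta)$, and $\varepsilon>0$ satisfies $\varepsilon\ge\varepsilon_n$. With probability at least $1-\delta$, every $\varepsilon$-minimizer $\theta$ satisfies*
$$\mathcal E(\theta)\le C\,\Lambda(6,1/32)\,\frac{\varepsilon}{\kappa^2}.$$

**Theorem 3 (Matching lower bound).** *Let $\delta=1/4$, $d\ge4$, $n\ge K\ge4$ and $\tau>2$. For each statement below, there is a problem with these values of $d,K,\tau$ on which the statement holds with probability greater than $\delta$. The problem satisfies Assumptions 1–4 with $\kappa=1$, $p=2$ and $\varepsilon_n>0$, and its loss satisfies (2).*

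*(a) The set $\Theta$ is a ball, and some $\varepsilon_n$-minimizer $\theta$ has $\mathcal E(\theta)\ge c\,\Lambda(c,1000)\,\varepsilon_n$.*

*(b) The empirical risk has a unique minimizer $\hat\theta$, and $\mathcal E(\hat\theta)\ge c\,n^{-6}\tau^{-4}\Lambda(c,1000)\,\varepsilon_n$.*

The next two results identify what is achievable by other estimators.

**Theorem 4 (Ridge penalty).** *Suppose Assumptions 1–4 hold, $n\ge CK\tau^7\log(d/\delta)$, and $\varepsilon>0$ satisfies $\varepsilon\ge\varepsilon_n$. Fix any $\theta_c\in\Theta$ and let*
$$\hat\theta:=\operatorname*{argmin}_{\theta\in\Theta}\Big\{L_n(\theta,\hat g)+\frac{\tau\varepsilon}{\kappa r^2}\|\theta-\theta_c\|^2\Big\}.$$
*Then $\mathcal E(\hat\theta)\le C\tau\varepsilon/\kappa^2$ with probability at least $1-\delta$.*

**Theorem 5 (Minimax lower bound).** *For all $n,d\ge1$, $R,r>0$ and $\delta\in(0,1/4]$, there are two problems that share $\ell$, $\Theta$ and $\hat g$, and satisfy (2) and Assumptions 1–4 with $K=\kappa=1$ and $p=2$, such that every estimator has $\mathcal E\ge c\tau\varepsilon_n$ with probability greater than $\delta$ on one of them. The ratio of the two terms of $\varepsilon_n$ can be prescribed arbitrarily.*

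We outline the proofs. Let $B$ and $B_n$ be the Bregman divergences from $\theta_\star$ of $L(\cdot,\hat g)$ and $L_n(\cdot,\hat g)$. The Hessian at $\theta_\star$ alone shows that $B_n\le C\tau\varepsilon/\kappa$ at any near-minimizer. The difficulty is to pass from $B_n$ to $B$.

At a fixed point, $B$ exceeds $2B_n$ with probability at most $e^{-n/(8K)}$. The set of such points therefore has exponentially small volume. Every near-minimizer sees, within distance $s/R$, a region of relative volume about $(s/\tau)^{2d}$ on which $B_n$ is small. If this region is larger than the exceptional set, we can extrapolate along a line from two of its good points, at a cost $e^{Cs}$. Equating the two volumes gives $s\approx\tau e^{-n/(CKd)}$.

For Theorem 3, we place about $\rho^{-d/2}$ bumps of width $\rho$ on a sphere. Convexity allows each bump to multiply the loss by $e^{c\tau\rho^2}$. When there are $e^{Cn/K}$ bumps, one of them is missed by the whole sample. For Theorem 4, we show that removing a suitable block of observations barely moves the estimator.

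## 3 Discussion

| Result | Estimator | Factor in front of $\varepsilon_n$ | Sample size |
|---|---|---|---|
| Liu et al. (2022) | OSL | $e^{3Rr}$ | $d^2\log^2\tau$, plus localization |
| Liu and Harchaoui (2023), no nuisance | unpenalized | $1$ | $\log d+R^2d_\star/\lambda_{\min}(H_\star)$ |
| Theorems 2 and 3 | OSL | between $\Lambda(c,1000)$ and $\Lambda(6,1/32)$ | $\log d$ |
| Theorems 4 and 5 | ridge | $\tau$, which is optimal | $\tau^7\log d$ |

*Table 1: Leading factors and sample size requirements. Moment constants and $\delta$ are suppressed in the last column, and $d_\star$ is the effective dimension at $g_0$.*

**The trade-off between the constant and the sample size.** By Theorem 2, the factor is $O(\tau)$ once $n\ge32Kd\log\tau$, in addition to the logarithmic condition of that theorem. By Theorem 3(a), it can be as large as $c\tau e^{c\sqrt\tau}$ when $n\le Kd\log\tau/2000$. Thus the covering term $d\log(Rr)$ of Liu et al. marks a real threshold, including its logarithm. Their exponential factor is needed only below that threshold.

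The two estimators can be far apart. For $K=4$, $n=d$ and $\tau=d^{1/8}$ with $d$ large, the ridge estimator pays a factor $d^{1/8}$. The exact OSL estimator can pay $\exp(cd^{1/8})$.

**Self-concordant analyses.** Ostrovskii and Bach (2021) and Liu and Harchaoui (2023) obtain an absolute constant once the estimator enters a Dikin ellipsoid. For general losses satisfying (2), this is guaranteed when $\lambda_{\min}(H_\star)\gtrsim R^2\varepsilon_n$. When the spectrum of $H_\star$ decays exponentially, that condition can require exponentially many observations. Our results cover the complementary regime. The example behind Theorem 5 has $\lambda_{\min}(H_\star)\asymp R^2\varepsilon_n$ for $Rr\ge4$, so the factor $\tau$ appears immediately at the boundary.

Marteau-Ferey et al. (2019) study ridge penalties under a mixed condition, in terms of a regularized effective dimension $\mathrm{df}_\lambda$. They require $\lambda\gtrsim R^2\mathrm{df}_\lambda/n$. Without a source condition, their bias bound is then of order $(Rr)^2\mathrm{df}_\lambda/n$, and the constants in their refined bounds can be exponential in $Rr$. Theorem 4 uses a penalty of order $R\varepsilon/r$, below the level $R^2\varepsilon$ that such an analysis needs. It also assumes no bound on the gradients or on the curvature.

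The exponential lower bound of Hazan et al. (2014) for logistic regression is relative to the benchmark $1/n$. It is compatible with our results, whose benchmark $\bar d_\star/n$ already reflects misspecification.

**Stochastic convex optimization.** Shalev-Shwartz et al. (2010) and Feldman (2016) showed that convex empirical risk minimization can overfit when regularized minimization does not. Our bumps adapt Feldman's unseen code words to self-concordant losses with bounded relative Hessians. Encoding the sample in the empirical gradient, as we do in Theorem 3(b), is an idea used by Burla and Livni (2026) to make the unique minimizer overfit.

Carmon, Livni and Yehudayoff (2024) use Bregman divergences to bound the sample complexity of empirical risk minimization for Lipschitz losses. Our one-sided concentration is in the spirit of Mendelson (2015), and Theorem 4 is a stability argument in the sense of Bousquet and Elisseeff (2002). To our knowledge, the doubly exponential law, its proof by volume and extrapolation, and Proposition 1 are new.

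## 4 Applications and Examples

### 4.1 Semi-Parametric Logistic Regression

Let $Y\in\{0,1\}$ and $\mathbb P(Y=1\mid X,W)=\sigma(\theta_\star^\top X+g_0(W))$, where $\sigma$ is the sigmoid and $\|X\|\le R$. We use the logistic loss and assume $\|\hat g-g_0\|_\infty\le1$. Liu et al. treat this model on neighborhoods whose radii are proportional to $\lambda_{\min}(H_\star)$, and their bound has a factor $R^2/\lambda_{\min}(H_\star)$.

The proof of Theorem 2 removes both restrictions. For every $n$, the OSL estimator satisfies, with probability at least $1-\delta$,
$$\mathcal E(\hat\theta)\le C\tau\Big[\frac{d\log(\tau/\delta)}n+\|\hat g-g_0\|_\infty^2\Big].\tag{3}$$
The verification is at the end of Appendix A.

### 4.2 Matrix Softmax with Estimated Weights

Let $X(\theta)=\sum_j\theta_jX_j$, with Hermitian features satisfying $\|X(u)\|_{\rm op}\le M\|u\|$. Let $Y$ be a density matrix and $g>0$ an importance weight. Consider
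$$\ell(\theta,g;Z)=g(W)\big[\log\operatorname{Tr}e^{X(\theta)}-\operatorname{Tr}(YX(\theta))\big].$$
The proof of Proposition 1(a) shows that Assumption 3 holds with $R=2M$. If $g\ge g_0/2$, we can take $\kappa=1/2$. Theorems 2 and 4 then apply under the remaining score and moment conditions.

Analyses based on (2) cannot use $R=O(M)$ here. The counterexample in Proposition 1(a) is a $2\times2$ instance of this loss.

## 5 Conclusion

The exponential constant in OSL is real at small sample sizes, decays doubly exponentially in $n/(Kd)$, and can be avoided by a ridge penalty. Three quantitative questions remain open:

- The absolute constants inside $\Lambda$ differ between Theorems 2 and 3.
- For exact minimizers, our lower bound loses a polynomial factor and uses a constraint set that is not a ball.
- We do not know the best power of $\tau$ in the sample size of Theorem 4.

## References

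- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21, 2018.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 51, 2023.
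- E. Hazan, T. Koren and K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.
- Y.-H. Li and V. Cevher. Convergence of the exponentiated gradient method with Armijo line search. *J. Optim. Theory Appl.*, 181, 2019.
- L. Liu, C. Cinelli and Z. Harchaoui. Orthogonal statistical learning with self-concordant loss. arXiv:2205.00350, 2022.
- L. Liu and Z. Harchaoui. Confidence sets under generalized self-concordance. arXiv:2301.00260, 2023.
- U. Marteau-Ferey, D. Ostrovskii, F. Bach and A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4, 2003.
- S. Mendelson. Learning without concentration. *J. ACM*, 62, 2015.
- D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 15, 2021.
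- I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*, 30, 1986.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.
- H. Stahl. Proof of the BMV conjecture. *Acta Math.*, 211, 2013.
- T. Sun and Q. Tran-Dinh. Generalized self-concordant functions: a recipe for Newton-type methods. *Math. Program.*, 178, 2019.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

# Appendix

Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C contains the cited inequalities, a one-dimensional lemma used throughout (Lemma 9), and the proof of Proposition 1.

## A Proofs of Theorems 2 and 4

Write $g=\hat g$. After translating and rescaling $\theta$, we may assume $\theta_\star=0$ and $r=1$. Each loss then satisfies (1) with parameter $\tau$ on $\{\|x\|<2\}$, while $\varepsilon_n$, $K$ and $\kappa$ are unchanged. Set
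$$b:=\tau\varepsilon/\kappa,\qquad A:=H(0,g)+\tau bI,$$
$$B(\theta;z):=\int_0^1(1-t)\,\theta^\top H(t\theta,g;z)\,\theta\,\mathrm dt,\qquad B(\theta):=\mathbb EB(\theta;Z).$$
Since $S(0,g_0)=0$, Assumption 4 gives $\mathcal E(\theta)\le B(\theta)/\kappa$ on $\Theta$. It therefore suffices to bound $B$.

For $J\subset[n]$, let $L_J$, $\xi_J$ and $B_J$ be the averages over $i\in J$ of $\ell(\cdot,g;Z_i)$, $S(0,g;Z_i)$ and $B(\cdot;Z_i)$. The subscript $n$ stands for $J=[n]$. By Taylor's formula,
$$L_J(\theta)=L_J(0)+\xi_J^\top\theta+B_J(\theta).$$

Call a convex function $f$ *admissible* if it satisfies (1) with parameter $\tau$ on $\{\|x\|<2\}$, has $f(0)=0$ and $\nabla f(0)=0$, and
$$\tfrac12A\preceq\nabla^2f(0)+\tau bI\preceq2A.$$
The function $B$ is admissible, and so is any convex combination of admissible functions. An admissible $f$ is nonnegative. By Lemma 9(i) on the segment $[0,x]$, for $\|x\|\le3/2$,
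$$\|x\|_A^2\le6\tau\,(f(x)+b),\qquad f(x)\le e^{\tau\|x\|}\|x\|_A^2.\tag{4}$$

**Control of the score and the Hessian.**

**Lemma 6.** *Let $|J|=m$.*

*(i) With probability at least $1-\delta m/(8n)$, we have $\|\xi_J\|_{A^{-1}}^2\le C\frac b\tau\cdot\frac nm\log\frac{en}m$.*

*(ii) With probability at least $1-2de^{-m/(12K)}$, the function $B_J$ is admissible.*

*(iii) For each fixed $\theta\in\Theta$, we have $\mathbb P\big(B(\theta)>2B_J(\theta)+b\big)\le e^{-m/(8K)}$.*

*Proof.* (i) Apply Assumption 1 to each coordinate of $H_\star^{-1/2}(\xi_J-\mathbb E\xi_J)$, and use the triangle inequality for the $\psi_1$ norm. This shows that $\|\xi_J-\mathbb E\xi_J\|^2_{H_\star^{-1}}$ has $\psi_1$ norm at most $CK_1^2\bar d_\star/m$. Conclude with Assumption 2, the bound $A\succeq\kappa H_\star$, and
$$\log\frac{16n}{\delta m}\le C\log\frac1\delta\,\log\frac{en}m.$$

(ii) Apply (T1) to $Q-I$ at $\theta=0$.

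(iii) For a unit vector $u$, we have $\mathbb E(u^\top Qu)^2\le u^\top\mathbb EQ^2u\le K$. Minkowski's integral inequality then gives $\mathbb EB(\theta;Z)^2\le KB(\theta)^2$. Apply (T2). ∎

**Lemma 7.** *Suppose that the events in Lemma 6(i) and (ii) hold for $J=[n]$. If $\theta\in\Theta$ and $L_n(\theta)\le L_n(0)+b$, then $B_n(\theta)\le Cb$ and $\|\theta\|_A^2\le C_1\tau b$, for an absolute constant $C_1$.*

*Proof.* By (4),
$$B_n(\theta)\le b+\|\xi_n\|_{A^{-1}}\|\theta\|_A\le b+C\sqrt{b\,(B_n(\theta)+b)}.$$
This gives the first claim, and (4) gives the second. ∎

**Control of the excess risk.**

*Proof of Theorem 2.* Work on the event of Lemma 7, which has probability at least $1-\delta/2$. Since $\varepsilon\le b$, that lemma applies to every $\varepsilon$-minimizer $\theta$. Put
$$s:=\max\{1,\,2\tau e^{-n/(32Kd)}\}.$$
We show that $B(\theta)\le Ce^{3s}b$, which implies the theorem.

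If $s>\tau$, then (4) gives $B(\theta)\le C_1\tau e^\tau b\le Ce^{3s}b$. Assume from now on that $\alpha:=s/\tau\le1$.

*Step 1: the exceptional set is small.* The set
$$E:=\{x\in\Theta:\|x\|_A^2\le C_1\tau b\}$$
is deterministic and convex. It has positive volume and contains $0$ and $\theta$. Let $\mathcal B:=\{x\in E:B(x)>2B_n(x)+b\}$. By Lemma 6(iii), Fubini's theorem and Markov's inequality, with probability at least $1-\delta/4$,
$$\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}E}\le\frac4\delta e^{-n/(8K)}<\frac12\Big(\frac{\alpha^2}2\Big)^d.\tag{5}$$
The last step uses $e^{-n/(16K)}<\delta/8$ and $e^{-n/(16Kd)}\le\alpha^2/2$. The event (5) does not depend on $\theta$.

*Step 2: two good points.* For $x\in E$ and $j\in\{1,2\}$, define
$$x_j:=\Big(1-\frac\alpha j\Big)\theta+\frac{\alpha^2}jx.$$
This is a convex combination of $\theta$, $x$ and $0$, so it lies in $E$. The map $x\mapsto x_j$ multiplies volume by $(\alpha^2/j)^d$. By (5), the preimage of $\mathcal B$ under each of the two maps fills less than half of $E$. We can therefore fix $x\in E$ with $x_1,x_2\notin\mathcal B$.

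*Step 3: the empirical divergence at these points.* Consider
$$\varphi(t):=B_n\big((1-\alpha/j)\theta+t(\alpha^2/j)x\big),\qquad t\in[0,1].$$
It satisfies $|\varphi'''|\le\tau\alpha^2\varphi''\le s\varphi''$. By convexity, $\varphi(0)\le B_n(\theta)\le Cb$.

At $t=1/s$, the argument of $B_n$ is a convex combination of $\theta$ and $x/\tau$. By (4), $B_n(x/\tau)\le e\|x\|_A^2/\tau^2\le Cb$. Hence $\varphi(1/s)\le Cb$.

Lemma 9(ii) now yields $B_n(x_j)=\varphi(1)\le Cs^2e^sb$. Since $x_j\notin\mathcal B$, we also have $B(x_j)\le Cs^2e^sb$.

*Step 4: extrapolation to $\theta$.* The point $x_2$ is the midpoint of $x_1$ and $\theta$. Moreover, $\|\theta-x_1\|=\alpha\|\theta-\alpha x\|\le\alpha=s/\tau$. Apply Lemma 9(ii) with $h=1/2$ to $B$ on the segment $[x_1,\theta]$. This gives
$$B(\theta)\le Cs^2e^{2s}b\le Ce^{3s}b.\qquad∎$$

**Geometry of sublevel sets.** For the ridge estimator we use the norm
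$$\|v\|_*^2:=\frac{\|v\|_A^2}{\tau b}+\tau^2\|v\|^2.$$

**Lemma 8.** *Let $f$ be admissible, $\|x\|\le1$ and $f(x)\le ab$, where $a\ge1$. Then:*

*(i) $f(x+v)\le Cab$ whenever $\|v\|_*\le1/\tau$;*

*(ii) $|\nabla f(x)^\top v|\le Cab\tau\|v\|_*$ for all $v$;*

*(iii) $v^\top\nabla^2f(x)v+\tau^2b\|v\|^2\ge b\|v\|_*^2/(Ca)$ for all $v$.*

*Proof.* (i) Let $x':=(1+1/\tau)x$. Lemma 9(ii) on the segment $[(1-1/\tau)x,\,x']$, with $h=1/2$ and $s=2$, gives $f(x')\le Cab$.

Let $u:=(\tau+1)v$. Then $\|u\|_*\le3/2$, so (4) gives $f(u)\le C\tau b$. By convexity,
$$f(x+v)\le\frac{\tau f(x')+f(u)}{\tau+1}\le Cab.$$

(ii) Convexity and $f\ge0$ give $\pm\nabla f(x)^\top v\le f(x\pm v)$. Apply (i) after scaling $v$ to $\|v\|_*=1/\tau$.

(iii) Scale $v$ so that the left side equals $b$. Then $\|v\|\le1/\tau$, and Lemma 9(i) gives
$$f(x+v)\le f(x+v)+f(x-v)\le2f(x)+eb.$$
By (4), $\|v\|_A\le\|x+v\|_A+\|x\|_A\le C\sqrt{a\tau b}$. Hence $\|v\|_*^2\le Ca$. ∎

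*Proof of Theorem 4.* Let $T:=\lceil C_2\tau^6\log(e\tau)\rceil$, where $C_2$ is a large absolute constant. Split $[n]$ into blocks $J_1,\dots,J_T$ with weights $p_k:=|J_k|/n\in[1/(2T),2/T]$. Define
$$\Psi:=L_n+b\|\cdot-\theta_c\|^2,\qquad\Psi_k:=\Psi-p_kL_{J_k},\qquad\hat\theta_k:=\operatorname*{argmin}_\Theta\Psi_k.$$
The estimator $\hat\theta$ minimizes $\Psi$, and $\hat\theta_k$ is independent of block $k$.

The sample size condition ensures $|J_k|\ge12K\log(8dT/\delta)$. By Lemma 6 and a union bound, with probability at least $1-\delta$, the bound of Lemma 6(i) holds for $[n]$ and, for every $k$,
$$\|\xi_{J_k}\|^2_{A^{-1}}\le\frac{CbT\log T}\tau,\qquad B_{J_k}\text{ is admissible},\qquad B(\hat\theta_k)\le2B_{J_k}(\hat\theta_k)+b.\tag{6}$$
We work on this event.

Since $\Psi(\hat\theta)\le\Psi(0)$, Lemma 7 gives $B_n(\hat\theta)\le Cb$. Choose $k$ with $B_{J_k}(\hat\theta)\le B_n(\hat\theta)$. The function $f:=B_{[n]\setminus J_k}$ is admissible, and $f(\hat\theta)\le2B_n(\hat\theta)\le Cb$.

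Put $v:=\hat\theta_k-\hat\theta$. The optimality conditions are $\nabla\Psi(\hat\theta)^\top v\ge0$ and $\nabla\Psi_k(\hat\theta_k)^\top v\le0$. Together they give
$$\big(\nabla\Psi_k(\hat\theta_k)-\nabla\Psi_k(\hat\theta)\big)^\top v\le p_k\big(\xi_{J_k}+\nabla B_{J_k}(\hat\theta)\big)^\top v.$$
By Lemma 9(i) and Lemma 8(iii), the left side is at least
$$\frac{1-p_k}{1+\tau}\,v^\top\nabla^2f(\hat\theta)v+2b\|v\|^2\ge\frac{b\|v\|_*^2}{C\tau^2}.$$
By (6) and Lemma 8(ii), the right side is at most
$$Cb\|v\|_*\Big(\sqrt{\frac{\log T}T}+\frac\tau T\Big).$$
For $C_2$ large enough, it follows that $\|v\|_*\le1/\tau$.

Lemma 8(i), applied to $B_{J_k}$ at $\hat\theta$, gives $B_{J_k}(\hat\theta_k)\le Cb$. By (6), $B(\hat\theta_k)\le Cb$. Finally, Lemma 8(i), applied to $B$ at $\hat\theta_k$, gives $B(\hat\theta)\le Cb$. ∎

**Verification of (3).** The proof of Theorem 2 uses only Assumption 3, the inequality $\mathcal E\le B/\kappa$, and Lemma 6 with $J=[n]$. Since $|(\log\sigma')'|\le1$, we can take $\kappa=1/e$.

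Let $\varepsilon:=Cd\log(\tau/\delta)/n+\|g-g_0\|_\infty^2$. We may assume $\varepsilon\le1$, because $\mathcal E\le\tau$ always holds. We check Lemma 6 with $K:=1/\varepsilon$. After rescaling, $\|X\|\le\tau$ and $A\succeq\tau^2\varepsilon I$. Write $\sigma_0':=\sigma'(\theta_\star^\top X+g_0(W))$.

- *Part (i).* Replacing $g_0$ by $g$ changes the fitted probability by at most $e\sigma_0'|g-g_0|$. By Cauchy–Schwarz, $\|\mathbb E\xi_n\|_{A^{-1}}\le C\|g-g_0\|_\infty$. The residual has conditional second moment at most $C\sigma_0'$, so $\mathbb E\|S(0,g;Z)\|^2_{A^{-1}}\le Cd$. Also $\|S(0,g;Z)\|_{A^{-1}}\le\varepsilon^{-1/2}$. Now (T3) gives $\|\xi_n\|^2_{A^{-1}}\le C\varepsilon$.
- *Part (ii).* The matrix $A^{-1/2}H(0,g;Z)A^{-1/2}$ lies between $0$ and $KI$, and its mean is at most $I$. Apply (T1).
- *Part (iii).* We have $0\le B(\theta;Z)\le\tau$. If $B(\theta)>b$, then $\mathbb EB(\theta;Z)^2\le\tau B(\theta)\le KB(\theta)^2$, and (T2) applies. If $B(\theta)\le b$, the event is empty.

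Finally, $n/K\ge Cd\log(\tau/\delta)$. The sample size condition therefore holds and $\Lambda(6,1/32)\le C\tau$. ∎

## B Proofs of Theorems 3 and 5

*Proof of Theorem 5.* Let $\Theta$ be the centered ball of radius $r/2$. Put $\phi(x):=\cosh(Rx)$, $a:=\phi'(r/4)$ and $h:=\phi''(r/4)$. Split $a=a_1+a_2$ with $a_1>0$ and $a_2\ge0$. For a real nuisance $g$, set
$$\ell(\theta,g;z):=\phi(\theta_1)+\frac h2\sum_{j\ge2}\theta_j^2-\theta_1(z+a_2\sin g),\qquad\hat g:=0.$$
In problem $\pm$, let $Z\sim\mathcal N(\pm a_1,\varsigma^2)$ and $g_0=\pm\pi/2$. Then $\theta_\star=\pm(r/4)e_1$ and $H_\star=hI$.

The loss satisfies (2), and its Hessian depends on neither $z$ nor $g$. The assumptions hold with
$$K_1\le2,\qquad\bar d_\star=\varsigma^2/h,\qquad p=2,\qquad\beta=a_2/(2\sqrt h).$$
Choose $\varsigma$ so that the optimal test between the two problems, based on all $2n$ observations, has error probability $3\delta/2$. Then $\varsigma^2\log(1/\delta)/n\asymp a_1^2$. The two terms of $\varepsilon_n$ are thus of order $a_1^2/h$ and $a_2^2/h$, and their ratio can be adjusted freely. With $t:=Rr/4$,
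$$\varepsilon_n\asymp\frac{a^2}h=\frac{\sinh^2t}{\cosh t}.$$

In one of the problems, any estimator has $\pm\hat\theta_1\le0$ with probability at least $3\delta/2$. On that event,
$$\mathcal E(\hat\theta)\ge1-\cosh t+t\sinh t\ge\tfrac t2\sinh t\ge c\,(t\coth t)\,\varepsilon_n\ge c\tau\varepsilon_n.\qquad∎$$

*Proof of Theorem 3.* Let $x:=n/(Kd)$, and let $\tau_0$ be a large absolute constant. If $\tau<\tau_0$ or $\tau e^{-1000x}<1$, then $\Lambda(c,1000)\le C\tau$. In that case both claims follow from the example above, whose empirical risk is strictly convex. Assume from now on that $\tau\ge\tau_0$ and $\tau e^{-1000x}\ge1$.

*Step 1: the data.* Set
$$k:=\lfloor(d-2)/2\rfloor\ge d/5,\qquad m:=2\lceil8n/K\rceil\le18n/K,$$
$$\rho:=\tfrac12\,16^{-m/k},\qquad M:=(\tau-2)/51.$$
Since $m/k\le90x$,
$$\tau\rho^2\ge\tfrac14\tau e^{-500x}\ge\tfrac14\sqrt\tau.\tag{7}$$
In particular, $M\rho^2\ge1$.

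Let $Z=j$ with probability $2/(Km)$ for each $j\in[m]$, and let $Z=0$ otherwise. Let $N_j$ count the occurrences of $j$ among $Z_1,\dots,Z_n$. By Markov's inequality, with probability at least $3/4$ the count vector belongs to
$$\mathcal N:=\Big\{N\in\mathbb N^m:\sum_jN_j\le m/2\Big\}.$$
This set has $\binom{3m/2}m\le4^m$ elements. For each $N\in\mathcal N$, fix a set $U(N)\subset[m]$ of exactly $m/2$ symbols with $N_j=0$.

*Step 2: two codes.* A maximal $\rho$-separated subset of the unit ball of $\mathbb R^k$ has at least $\rho^{-k}\ge4^m$ points. Lifting them to a hemisphere gives $\rho$-separated unit vectors $(w_N)_{N\in\mathcal N}$ in $\mathbb R^{d-k-1}$.

There are also $a_1,\dots,a_m$ in the unit ball of $\mathbb R^k$ such that
$$\Big\|\sum_j(N_j-N_j')a_j\Big\|\ge\rho\quad\text{for all distinct }N,N'\in\mathcal N.$$
Indeed, for independent uniform $a_j$, each pair fails with probability at most $\rho^k$, and $16^m\rho^k<1$.

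Put $a_0:=0$, $\bar a:=\mathbb Ea_Z$, and
$$v_N:=\frac1m\Big(\sum_jN_ja_j-n\bar a\Big),\qquad\theta_N:=\Big(v_N,\ 1-\tfrac12\|v_N\|^2,\ w_N\Big)\in\mathbb R^d.$$
Then $\|v_N\|\le1$ and $\|\theta_N\|\le3/2$. For $N\ne N'$, we have $\|v_N-v_{N'}\|\ge\rho/m$.

*Step 3: the loss.* Write $\theta=(v,y,w)$ for the same three blocks. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$. For $j\in[m]$, let
$$h_j(w):=\|w\|^2-1+c_0\rho^2\sum_{N:\,j\in U(N)}\chi\big(\|w-w_N\|^2/\rho^2\big).$$
The bumps have disjoint supports, which avoid the origin. For a small absolute $c_0$, we have on $\{\|w\|<6\}$
$$\|\nabla h_j\|\le13,\qquad I\preceq\nabla^2h_j\preceq3I,\qquad\|\mathrm D^3h_j\|_{\rm op}\le1/\rho\le M.$$
Take $g_0=0$ and $\hat g=1$. For $D_1,D_2\ge0$ to be chosen, define
$$\ell(\theta,g;z):=\tfrac12\|\theta\|^2+K\,\mathbf 1\{z\ne0\}\,e^{Mh_z(w)}-D_1\frac nm(a_z-\bar a)^\top v-D_2\,g^2y.$$
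The set $\Theta$ will lie in the centered ball of radius $3/2$, so we take $r=3$.

*Step 4: the assumptions.* For $F=e^{Mh}$ with $h=h_j$,
$$\mathrm D^2F[u,u]=MF\big(\mathrm D^2h[u,u]+M(\nabla h^\top u)^2\big),$$
$$\mathrm D^3F[u,u,u']=M(\nabla h^\top u')\,\mathrm D^2F[u,u]+MF\big(\mathrm D^3h[u,u,u']+2M\,\mathrm D^2h[u,u']\,\nabla h^\top u\big).$$
Use the bounds of Step 3 together with
$$2M\|u\||\nabla h^\top u|\le\sqrt M\big(\|u\|^2+M(\nabla h^\top u)^2\big).$$
This gives (2) with $R=17M$, so that $2+Rr=\tau$.

We have $\theta_\star=0$ and $I\preceq H_\star\preceq3I$. The Hessian does not depend on $g$, so $\kappa=1$. At each $\theta$, it takes at most three values, according to whether $Z=0$, the local bump is present, or it is absent. Each value that occurs has probability at least $1/K$. Hence $0\preceq Q\preceq KI$, which gives Assumption 4.

Since $S(0,g)=-D_2g^2e_y$, the risk is Neyman orthogonal, and Assumption 2 holds with $p=2$ and $\beta=D_2$. Every value of $Z$ has probability at least $1/(9n)$, so $K_1\le C\sqrt n$. Also $\bar d_\star\le D_1^2n^2$.

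*Step 5: the unseen bump.* Suppose that the observed count vector $N$ lies in $\mathcal N$. Then
$$L_n(\theta,\hat g)=\tfrac12\|\theta\|^2+W_n(w)-D_1v_N^\top v-D_2y,\qquad W_n:=\frac Kn\sum_jN_je^{Mh_j}.$$
No observed symbol belongs to $U(N)$, so no observed loss has a bump at $w_N$. Therefore
$$W_n(w_N)\le\frac{Km}{2n}\le9,\qquad\|\nabla W_n(w_N)\|\le18M.$$
In the population, that bump is present with probability $1/K$. Thus
$$\mathcal E(\theta_N)\ge e^{c_0M\rho^2}+1-2e^{-M}\ge e^{c_0M\rho^2}.$$
By (7), the right side is at least $\exp(c\sqrt\tau)\exp(c\tau e^{-1000x})$. Hence
$$\mathcal E(\theta_N)\ge c\,\Lambda(c,1000).\tag{8}$$

*Step 6: part (a).* Let $\Theta$ be the centered ball of radius $3/2$, and take $D_1=0$ and $D_2=5$. Then $\bar d_\star=0$ and $\varepsilon_n=25$. We have $L_n(\theta_N,\hat g)\le11$ and $\min L_n(\cdot,\hat g)\ge-25/2$. So $\theta_N$ is an $\varepsilon_n$-minimizer, and (8) proves the claim.

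*Step 7: part (b).* Let $\Theta$ be the convex hull of the points $\theta_{N'}$, $N'\in\mathcal N$, and the centered ball of radius $1/4$. Take
$$D_1=D_2=D:=120Mm^2/\rho^2.$$
The linear function $\lambda(\theta):=v_N^\top v+y$ satisfies, for $N'\ne N$,
$$\lambda(\theta_N)-\lambda(\theta_{N'})=\tfrac12\|v_N-v_{N'}\|^2\ge\frac{\rho^2}{2m^2}.$$
It also satisfies $\lambda(\theta_N)-\lambda(\theta')\ge1/2$ when $\|\theta'\|\le1/4$. Hence, for each of the points $\theta'\ne\theta_N$ that generate $\Theta$,
$$\nabla L_n(\theta_N,\hat g)^\top(\theta'-\theta_N)\ge\frac{D\rho^2}{2m^2}-3\big(\tfrac32+18M\big)>0.$$
Thus $\theta_N$ minimizes the empirical risk, and it is the only minimizer by strong convexity.

Finally, $M\rho^2\ge1$ gives $D\le C\tau^2n^2$. Therefore $\varepsilon_n\le Cn^2D^2\le Cn^6\tau^4$, and (8) proves the claim. ∎

## C Technical Tools

A centered symmetric random matrix $V$ satisfies the *Bernstein condition* with parameter $K$ if
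$$\pm\,\mathbb EV^j\preceq\tfrac12j!\,K^{j-2}\,\mathbb EV^2\quad\text{for all }j\ge3.$$
This holds whenever $\|V\|_{\rm op}\le K$. Below, a bar denotes the average of $m$ i.i.d. copies.

**(T1)** (Wainwright, 2019, Theorem 6.17.) If $V$ is $d\times d$, satisfies the Bernstein condition with parameter $K$, and has $\mathbb EV^2\preceq KI$, then
$$\mathbb P(\|\bar V\|_{\rm op}\ge1/2)\le2de^{-m/(12K)}.$$

**(T2)** (Maurer, 2003.) If $V\ge0$ is scalar, $\mathbb EV>0$ and $\mathbb EV^2\le K(\mathbb EV)^2$, then
$$\mathbb P(\bar V\le\mathbb EV/2)\le e^{-m/(8K)}.$$

**(T3)** (Pinelis and Sakhanenko, 1986.) If $V$ is a centered vector with $\|V\|\le M$ and $\mathbb E\|V\|^2\le\varsigma^2$, then with probability at least $1-\gamma$,
$$\|\bar V\|\le C\varsigma\sqrt{\frac{\log(2/\gamma)}m}+\frac{CM\log(2/\gamma)}m.$$

**(T4)** (Stahl, 2013.) For Hermitian matrices $P$ and $U$, there is a positive measure $\nu$ on $[\lambda_{\min}(U),\lambda_{\max}(U)]$ such that $\operatorname{Tr}e^{P+tU}=\int e^{t\omega}\,\mathrm d\nu(\omega)$ for all real $t$.

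Part (i) of the next lemma is standard; see Bach (2010).

**Lemma 9.** *Let $\varphi$ be convex on $[0,1]$, with $|\varphi'''|\le s\varphi''$.*

*(i) We have*
$$\frac{\varphi''(0)}{2+s}\le\varphi(1)-\varphi(0)-\varphi'(0)\le\frac{e^s}2\varphi''(0),\qquad\varphi'(1)-\varphi'(0)\ge\frac{\varphi''(0)}{1+s}.$$

*(ii) If $\varphi\ge0$ and $\varphi(0),\varphi(h)\le b$ for some $h\in(0,1]$, then $\varphi(1)\le6e^sb/h^2$.*

*Proof.* Grönwall's inequality gives $\varphi''(t)\le e^{s|t-t'|}\varphi''(t')$ for all $t,t'$. Part (i) follows by integration, using
$$\frac{e^{-s}+s-1}{s^2}\ge\frac1{2+s},\qquad\frac{1-e^{-s}}s\ge\frac1{1+s}.$$

For (ii), there is a point $t_0$ with
$$(h/2)^2\varphi''(t_0)=\varphi(0)+\varphi(h)-2\varphi(h/2)\le2b.$$
Hence $\varphi''\le8e^sb/h^2$ on $[0,1]$. Convexity gives $\varphi'(0)\le b/h$, and Taylor's formula concludes the proof. ∎

*Proof of Proposition 1.* (a) By (T4), the function $t\mapsto\log\operatorname{Tr}e^{P+tU}$ is the logarithm of a Laplace transform. Its second and third derivatives are the variance and the third central moment of a distribution on an interval of length at most $2\|U\|_{\rm op}$. The third derivative is therefore at most $2\|U\|_{\rm op}$ times the second in absolute value; see also Li and Cevher (2019). Since
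$$2\cosh\|x\|=\operatorname{Tr}\exp\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix},$$
condition (1) holds with $R=2$.

The Hessian of $f$ at $x$ has radial eigenvalue $\cosh^{-2}\|x\|$ and tangential eigenvalue $\tanh\|x\|/\|x\|$. For $t\ge1$, it follows that
$$\partial_{11}f(t,0)=\cosh^{-2}t,\qquad\partial_{11}f(t,1)\ge c\,t^{-3}.$$
The ratio of the second quantity to the first is unbounded as $t\to\infty$.

(b) We may assume $R,b>0$, the other cases being immediate or following by a limit. Let $\tau:=2+R\|x-y\|$. Scale an arbitrary direction $u$ so that
$$u^\top\nabla^2f(x)u+R^2b\|u\|^2=b.$$
Then $R\|u\|\le1$. Lemma 9(i) and $f\ge0$ give $f(x\pm u)\le(2+e)b$.

Let $y':=y+(y-x)/\tau$. Lemma 9(ii) on the segment $[\,y-(y-x)/\tau,\ y'\,]$ gives $f(y')\le Cb$. Since
$$y\pm\frac u{\tau+1}=\frac{\tau y'+(x\pm u)}{\tau+1},$$
convexity gives $f(y\pm u/(\tau+1))\le Cb$. Adding the lower bounds of Lemma 9(i) for the two signs yields
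$$u^\top\nabla^2f(y)u\le C(\tau+1)^2b,$$
which is the claim. ∎
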